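# Doubly exponentially small basins of attraction for triangular patterns in multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attraction/repulsion virtual forces locally stabilize the triangular configurations of a planar swarm, that is, the infinitesimally rigid configurations whose links all have the desired length. Simulations suggest that the swarm recovers from displacements of a quarter of that length. We determine how much robustness can be guaranteed for $n$ agents, for finite-range forces that are Lipschitz and have nonzero stiffness at the desired length. We construct a triangular configuration for which independent random displacements of size $2^{-2^{cn}}$ leave the swarm, with probability tending to one, at least a fixed distance away from every triangular configuration. A second example, an exact subset of the triangular lattice, fails under displacements of size $2^{-cn}$. Both examples have holes. Both orders are optimal, the first provided that the ratio of the force range to the link length is algebraic.

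## I. Introduction

Virtual forces let a large group of identical agents maintain a geometric pattern using only the relative positions of nearby agents. Giusti, Coraggio and di Bernardo [1] gave conditions under which such forces make every *triangular configuration* locally asymptotically stable. They estimated the basin of attraction by displacing each of 100 agents uniformly in a disk of radius $\delta$, and observed recovery in all trials with $\delta$ up to $0.25$ link lengths. A similar threshold is reported in three dimensions [2]. Since the method is intended for large swarms, it matters how a guaranteed threshold depends on the number $n$ of agents.

The local convergence theorems of formation control [3]–[5] do not determine this dependence. Stable undesired equilibria occur near singular formations of four agents with directed sensing [6]. Computable radii and energy barriers for a given framework are derived in [7].

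Several static constructions are closer to ours, and we borrow their ideas. Chains of levers amplify displacements exponentially in isostatic networks [8]. Repeated squaring produces mechanisms of exponentially high order [9] and disk graphs that require doubly exponential precision [10]. Computing with linkages goes back to Kempe [11]. It was carried out for noncrossing unit-length linkages in [12] and for contact graphs of equal disks in [13]. These works concern realizability and rigidity rather than the trajectories of a swarm.

In this paper we find the order of the smallest basin allowed by the theorem in [1]. To our knowledge, no bounds of this kind were available. Compared with the constructions above, our results (i) concern infinitesimally rigid configurations whose non-adjacent agents stay uniformly out of range, (ii) show failure for most small random perturbations, (iii) end at a distance from the target set that does not shrink with $n$, and (iv) come with matching guarantees, for lattice subsets and for algebraic force ranges.

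## II. Mathematical preliminaries

We identify the plane with $\mathbb C$, normalize the desired link length to $R=1$, and fix a maximum link length $R_a\in(1,\sqrt3)$. Let $\omega=e^{i\pi/3}$ and $\Lambda=\mathbb Z+\mathbb Z\omega$. For a configuration $x\in\mathbb C^n$, $\|x\|$ is the Euclidean norm and $\|x\|_\infty=\max_i|x_i|$. The *orbit* of $x$ consists of its rotations and translations.

Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $n$. We write $X\lesssim Y$ for $X\le n^{O(1)}Y$.

**Definition 1 (Links).** Agents $i\ne j$ are *linked* if $|x_i-x_j|\le R_a$. For a fixed set of links, $e(x)$ is the vector of the *errors* $|x_i-x_j|-1$. Its Jacobian $M(x)$ is the normalized *rigidity matrix*.

**Definition 2 (Triangular configuration [1]).** A configuration is *triangular* if $e(x)=0$ and it is infinitesimally rigid, that is, $\operatorname{rank}M(x)=2n-3$. These configurations form the set $\mathcal T$. For $x\in\mathcal T$, $\sigma(x)$ is the least nonzero singular value of $M(x)$.

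This definition allows holes, and it does not force the agents to lie on a lattice. Each agent of a triangular configuration has at most six links. For such a link set $\|M\|^2\le12$. Moreover, if $x,x'$ have small errors and $u=x-x'$ is small, then

$$\|e(x)-e(x')-M(x)u\|\le C\|u\|^2,\qquad \|M(x)-M(x')\|\le C\|u\|. \tag{1}$$

**Theorem 1 ([14]).** *Let $Z$ be a compact connected component of the common real zero set of $q$ integer polynomials in $N\ge2$ variables, and let $G$ be another integer polynomial. Suppose that all degrees are at most an even number $d$, and all coefficients are at most $h$ in absolute value. If $\min_Z G\neq0$, then*

$$|\min\nolimits_Z G|\ge\big(2^{4-N/2}\max\{h,2N+2q\}\,d^N\big)^{-N2^Nd^N}.$$

## III. Problem statement

As in [1], with a sensing radius of at least $R_a$, the agents obey

$$\dot x_i=\sum_{j\ne i}f(|x_i-x_j|)\frac{x_i-x_j}{|x_i-x_j|}. \tag{2}$$

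**Assumption 1.** The interaction function $f$ vanishes on $(R_a,\infty)$. In a neighborhood of $1$ it is Lipschitz and satisfies $(\xi-1)f(\xi)\le-\kappa(\xi-1)^2$ for some $\kappa>0$.

This covers every function admitted in [1] that is $C^1$ near $1$ with $f'(1)<0$. One example is the Lennard-Jones function used there, truncated at $R_a$.

While the links are unchanged and the errors are small, (2) is the gradient flow of $V=-\sum_k\int_1^{1+e_k}f$. Setting $g_k=-f(1+e_k)$, we have

$$\dot x=-\nabla V=-M^{\mathsf T}g,\qquad \langle g,e\rangle\ge\kappa\|e\|^2,\qquad |g_k|\asymp|e_k|,\qquad V\asymp\|e\|^2. \tag{3}$$

**Definition 3 (Basin radius).** For $x^*\in\mathcal T$, $\rho(x^*)$ is the supremum of the $\delta$ such that every solution with $\|x(0)-x^*\|_\infty<\delta$ approaches $\mathcal T$ as $t\to\infty$.

A *random $\delta$-perturbation* displaces the agents independently and uniformly in disks of radius $\delta$, as in the experiments of [1]. We seek the least possible value of $\rho$, and we ask whether this experiment encounters the failure.

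## IV. Escape from a triangular configuration

**Theorem 2.** *Let Assumption 1 hold. There are $c,\varepsilon,K>0$ such that, for every large $n$, there is a triangular configuration $x^*$ of $n$ agents, not depending on $f$, in each of the following cases:*

- ***(L)** all agents lie in $\Lambda$, and $\delta_n=2^{-cn}$;*
- ***(G)** the agents need not lie in $\Lambda$, and $\delta_n=2^{-2^{cn}}$.*

*For any $\delta\in[\delta_n,n^{-K}]$, with probability at least $1-n^K\delta$, the solution starting from a random $\delta$-perturbation of $x^*$ has these properties:*

1. *It is bounded, and no link is created or destroyed.*
2. *Each of its limit points is at $\|\cdot\|_\infty$-distance at least $\varepsilon$ from $\mathcal T$.*
3. *None of its limit points is infinitesimally rigid.*

*In particular, $\rho(x^*)\le\delta_n$.*

The configuration contains a *switch* with three very close rest positions, and $x^*$ uses the middle one. A random perturbation almost always leaves the switch in an outer position. Through a connection too soft to reset it, the switch then drives a *dial* over a distance independent of $n$.

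### A. Bodies and gates

A *body* is the vertex set of a union of unit triangles of $\Lambda$ that is connected through shared sides. We use subsets of $\Lambda$ partitioned into bodies, and call the links between different bodies *bars*.

A bar from body $1$ to body $2$ has a direction $\lambda$, which is a sixth root of unity. If the bodies are translated by $t_1,t_2$, its length becomes $|\lambda+t_2-t_1|$. A *double bar* consists of two bars with the same direction on different lines. It prevents relative rotation.

One body is the *ground*. A *crank of direction $\lambda$* is a body reached from the ground by a double bar of direction $\lambda$. At *angle* $\theta$, it is translated by $\lambda\tau(\theta)$, where $\tau(\theta)=e^{i\theta}-1$.

A *gate* on $q=2$ or $3$ cranks has a distinguished bar whose error is

$$[\lambda_1{:}\theta_1,\dots,\lambda_q{:}\theta_q]:=\Big|1+\sum_j\lambda_j\tau(\theta_j)\Big|-1 .$$

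It is built as follows.

- For $q=2$, use a bar of any direction $\nu$ from a crank of direction $-\nu\lambda_1$ to one of direction $\nu\lambda_2$.
- For $q=3$ and $\lambda_1\ne\pm\lambda_2$, use cranks of directions $\lambda_1,\lambda_2,-\lambda_3$ and an *auxiliary body*. This body is reached from crank 1 by a double bar of direction $\lambda_2$, and from crank 2 by a bar of direction $\lambda_1$. Translating it by $t_1+t_2$ keeps these three bars at length one. The distinguished bar has direction $1$ and goes from crank 3 to the auxiliary body.

Gate errors are analytic near the origin, where their derivative in $\theta_j$ is $-\operatorname{Im}\lambda_j$. Direct computation gives

$$[\omega{:}\theta,\ \bar\omega{:}\theta']=2\cos\big(\tfrac\pi3+\tfrac{\theta-\theta'}2\big)-1, \tag{4}$$

$$[-1{:}\theta,\ -1{:}\theta']=\theta^2+\theta\theta'+\theta'^2+O(|\theta|^3+|\theta'|^3), \tag{5}$$

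$$[1{:}\theta,\ -1{:}\theta']=\theta'(\theta'-\theta)\big(1+O(|\theta|^2+|\theta'|^2)\big). \tag{6}$$

For (6), use $|1+e^{i\theta}-e^{i\theta'}|^2-1=8\cos\frac\theta2\sin\frac{\theta'}2\sin\frac{\theta'-\theta}2$.

Gate (4) copies an angle between two cranks whose directions differ by the factor $\omega$. A *variable* is a row of 24 cranks joined consecutively in this way. Thus it offers any four directions, in any prescribed order.

Let $\alpha=2/\sqrt3$. The implicit function theorem gives three analytic operations:

| Gate with zero error | Solution |
|---|---|
| $[\omega{:}\theta',\ \omega^2{:}\theta',\ \bar\omega{:}\theta]$ | $\theta'=H(\theta)=\theta/2+O(\theta^2)$ |
| $[-1{:}\theta,\ \omega{:}\theta']$ | $\theta'=S(\theta)=\alpha\theta^2+O(\theta^3)$ |
| $[-1{:}\theta,\ \omega{:}\beta,\ \omega{:}\theta']$ | $\theta'=Q(\theta,\beta)=S(\theta)-\beta+O(\lvert\beta\theta\rvert+\lvert\beta\rvert^2)$ |

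Powers of $H$ and $S$ denote iterates. Since $|H(\theta)|\le\frac23|\theta|$ near zero, multiplying the successive ratios gives

$$H^j(\theta)=2^{-j}\theta\,(1+O(\theta)), \tag{7}$$

uniformly in $j$ and in small complex $\theta$.

### B. The two assemblies

Let $k$ be a large constant and $m$ a large integer. Place the following variables along the ground, from left to right, together with the gates that compute them:

$$\text{(L)}\quad S(z),\ z,\ H(z),\dots,H^{4m}(z)\ \ \Big|\ \ H^{6m}(y),\dots,H(y),\ y,\ H^k(s),\dots,H(s),\ s;$$

$$\begin{aligned}\text{(G)}\quad &p,\ H(p),\dots,H^k(p)=a,\ S(a),\dots,S^m(a)=\beta,\ z,\ \varphi=Q(z,\beta),\ S(\varphi),\dots,S^4(\varphi)\\ &\Big|\ \ S^{m+4}(y),\dots,S(y),\ y,\ H^k(s),\dots,H(s),\ s.\end{aligned}$$

Call the variables immediately to the left and right of the vertical line $A(z)$ and $B(y)$. Add the following gates.

- The *dial* has error $\Phi(s,y)=[-1{:}s,\ \omega{:}H^k(s),\ -1{:}y]$.
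- The *seed*, present only in case (G), has error $[-1{:}p,\ \omega{:}H^k(p)]=\Phi(p,0)$.
- The *switch* has error $F(z)=[1{:}z,\ \bar\omega{:}H^{2m}(z),\ -1{:}S(z)]$ in case (L), and $F(z)=[1{:}z,\ -1{:}\varphi]$ in case (G).
- The *drive* has error $[\omega{:}A(z),\ \bar\omega{:}B(y)]$.

There are as many added gates as variables without a computing gate. Therefore the number of bars is three times the number of bodies other than the ground.

**Lemma 1.** *For every $n\ge Cm$, each assembly is realized by $n$ points of $\Lambda$, with exactly the prescribed bars. The two bars of a double bar lie within an absolute constant distance of each other. To the right of the drive, each gate and its variables occupy a region of size bounded independently of $m$.*

The proof is in the Appendix. We take $m=\lfloor n/C\rfloor$.

Fix $\bar\theta>0$ so small that the following hold for angles of size at most $\bar\theta$:

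- The operations are uniquely defined, with $\frac14\le H'\le1$, $|\theta|\le|S'(\theta)|\le1$ and $\theta^2\le S(\theta)\le2\theta^2$.
- The ratio $S(\theta)/\theta$ is increasing for $\theta>0$.
- The double bars form uniformly nondegenerate parallelograms.
- The link set is unchanged, and all distances are bounded away from $R_a$.

The last condition can be met because bodies move by at most $2\bar\theta$, while unlinked points of $\Lambda$ are at least $\sqrt3$ apart.

Put $\ell=2^{-k}/\alpha$. By (5) and (7), as $k\to\infty$,

$$\ell^{-2}\Phi(\ell s,\ell y)\to s^2+sy+y^2-s$$

with all derivatives on compact sets. The limit vanishes on an ellipse inside $(-2,2)^2$. On this ellipse, its $s$-derivative vanishes only at the extremes $y=-1$ and $y=1/3$. We can therefore fix $k$ so that $4\ell<\bar\theta$ and:

- The zeros of $\Phi$ in $[-2\ell,2\ell]^2$ form a smooth closed curve $\mathcal O$ in the interior of the square, passing through $(0,0)$, on which $\nabla\Phi\ne0$.
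- Every $y$ with $|y|\le\ell/4$ occurs on $\mathcal O$, and $\partial_s\Phi\neq0$ at all such points.
- $\Phi(\cdot,0)$ has a simple root $p\in(\ell/2,2\ell)$.
- The number $a=H^k(p)>0$ satisfies $a\le\ell/16$, and $S^2(y)\le a$ for $|y|\le2\ell$.

The last item holds because $a$ has order $\ell^2$ as $k\to\infty$. From now on $p$ and $a$ have these values. Define

$$b=2^{-m}/\alpha\quad\text{in case (L)},\qquad b=\sqrt{\beta/\alpha}\quad\text{in case (G)}.$$

Since $0<\beta\le(2a)^{2^m}$, we have $\sqrt b\le\delta_n$ in both cases for a suitable $c$.

**Lemma 2.** *For a small constant $z_0>0$ and large $n$, the following hold for $|z|\le z_0$ and $|y|\le2\ell$.*

*(a) $F$ has exactly three zeros, all simple: $z^*=O(b^2)$ and $z_\pm=\pm b+O(b^2)$. Moreover, $|F'(z)|\le C(|z|+b)^2$, and for $\pm z\ge0.8b$,*

$$|F'(z)|\asymp z^2,\qquad |F(z)|\asymp z^2|z-z_\pm|.$$

*(b) $|A(z)|\le C(|z|+b)^5$, $|A'(z)|\le C(|z|+b)^4$, and $|B(y)|+|B'(y)|\le Cb^4$.*

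*(c) In case (L), $z^*=0$, and $B(y)=A(z^*)$ holds exactly at $y=0$, where $B'\ne0$. The equations $B(y)=A(z_\pm)$ have no solution.*

*(d) In case (G), $B(y)=A(z^*)$ has a solution. Every solution satisfies $a/2\le|y|\le2a$ and $B'(y)\ne0$. Also $A(z_\pm)=0$, and $B$ vanishes only at $y=0$, where $B'=0$.*

*Proof.* By (6), (7) and the table, in both cases

$$F(z)=-\alpha z(z^2-b^2)+O\big((|z|+b)^4\big)$$

on a fixed complex disk. Apply Rouché's theorem on $|z|=z_0$ and on circles of radius $Cb^2$ about $0,\pm b$. This gives the three simple zeros, which are real by conjugation symmetry. Cauchy's estimate gives $F'(z)=-\alpha(3z^2-b^2)+O((|z|+b)^3)$, and (a) follows.

In case (L), $F(0)=0$. By (7), $|A(z)|\asymp b^4|z|$ and $|B(y)|\asymp b^6|y|$. Together with Cauchy's estimate, this proves (b) and (c).

In case (G), $\varphi=O((|z|+b)^2)$ gives the bounds on $A$. Since $S^2(y)\le a$, we have $S^{m+3}(y)\le S(\beta)\le Cb^4$, which bounds $B$ and $B'$.

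By (6), a zero of $F$ satisfies $\varphi=0$ or $\varphi=z$. At $z_\pm$ only the former is possible, so $A(z_\pm)=0$. At $z^*$ we have $\varphi=-\beta(1+o(1))$. As $S$ is increasing on positive angles, $B(y)=A(z^*)$ is equivalent to

$$S^{m+1}(y)=S(\varphi)=(1+o(1))\,S^{m+1}(a).$$

Since $S(\theta)/\theta$ is increasing, the ratio $S^{m+1}(y)/S^{m+1}(a)$ is at most $1/2$ for $|y|\le a/2$, and at least $2$ for $|y|\ge2a$. This gives the existence and location of the solutions. Finally, $S$ and $S'$ vanish only at zero. ∎

For $|z|\le z_0$ and $(s,y)\in\mathcal O$, let $X(z,s,y)$ be the configuration in which all bodies have the translations prescribed above. We take $z_0$ small enough that all its angles have size at most $\bar\theta/2$.

Let $\Sigma$ be the union of the orbits of these configurations, and $T_\pi$ its tangent space at $\pi\in\Sigma$. On $\Sigma$, only the switch and drive bars can have nonzero errors. Let $M_0$ be $M$ without these two rows.

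Near $\Sigma$, define $\hat z(x)$ as the angle between a ground bar of a crank of $z$ and a fixed link of the ground, minus its value in $\Lambda$. Define $\hat y(x)$ likewise. These functions equal $z$ and $y$ on $\Sigma$. They depend on at most four agents and have bounded first and second derivatives.

**Lemma 3.** *Let $\pi\in\Sigma$ have parameters $(z,s,y)$ with $|z|\le z_0/2$. For a constant $c_0>0$:*

*(a) Every vector $v$ satisfies $\operatorname{dist}(v,T_\pi)\lesssim\|M_0(\pi)v\|$.*

*(b) Every $x\in\mathcal T$ with $\|x-\pi\|_\infty<c_0$ belongs to $\Sigma$.*

*(c) Let $|y|\le\ell/4$. Suppose that $\|x-\pi\|<c_0$ in case (L), or $\|x-\pi\|<c_0\sqrt{B(y)}$ in case (G). Then, for some $v$, the vector $M(x)v$ is nonzero on the drive bar and zero on all other links.*

The proof is in the Appendix.

Set $x^*=X(0,0,0)$ in case (L). In case (G), set $x^*=X(z^*,s^*,y^*)$ with $(s^*,y^*)\in\mathcal O$ and $B(y^*)=A(z^*)$. In both cases $e(x^*)=0$.

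If $M(x^*)v=0$, then $v\in T_{x^*}$ by Lemma 3(a). The nonvanishing of $F'$, $B'$ and $\partial_s\Phi$ forces, in turn, $\dot z=0$, $\dot y=0$ and $\dot s=0$. Hence $v$ is an infinitesimal rigid motion, and $x^*\in\mathcal T$.

In case (G), the configurations with $z=z_\pm$ and $y=0$ also have $e=0$. They are not triangular: since $B'(0)=0$, the tangent to $\mathcal O$ is a nontrivial infinitesimal flex. Consequently,

$$\text{on }\mathcal T\cap\Sigma:\qquad z=z^*,\qquad y=0\ \text{ in (L)},\qquad a/2\le|y|\le2a\ \text{ in (G)}. \tag{8}$$

### C. Proof of Theorem 2

Let $r=n^{-K_1}$. The exponents hidden in $\lesssim$ below do not depend on $K_1$, and we choose the constant $K_1$ much larger than all of them. In particular, any term $\lesssim r\|e\|$ is $o(\|e\|)$. Assume $\sqrt b\le\delta\le r^4$.

*Step 1 (A tube around $\Sigma$).* Define

$$\mathcal N=\{x:\operatorname{dist}(x,\Sigma)<r,\ |\hat z(x)|<r\}.$$

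The links are constant in $\mathcal N$, and (3) applies there. For $x\in\mathcal N$, let $\pi$ be a nearest point of $\Sigma$, with parameters $(z,s,y)$. Write $u=x-\pi$ and $e=e(x)$.

Since $u\perp T_\pi$, Lemma 3(a) and (1) give $\|u\|\lesssim\|e\|+\|u\|^2$. The last term can be absorbed. As $F(z)$ is an entry of $e(\pi)$, we obtain

$$\|u\|+|z-\hat z|+|F(z)|+|F(\hat z)|\lesssim\|e\|. \tag{9}$$

The solution starts in $\mathcal N$, and while it stays there, monotonicity of $V$ gives $\|e\|\lesssim\delta$. By (9) and Lemma 2(a), $\|u\|\lesssim\delta$ and $|\hat z|\lesssim\delta^{1/3}$. Both are below $r/2$, so the solution never leaves $\mathcal N$. The center of the swarm is constant, because the forces cancel in pairs. Hence the solution is bounded, which proves property 1.

*Step 2 (Fast relaxation).* Put $\mu(z)=|F(z)|+b^4$. By Lemma 2(a),(b) and (9),

$$\|e(\pi)\|\le C\mu(z)\le C\mu(\hat z)+o(\|e\|).$$

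Call $x$ *fast* if $\|e\|>L\mu(\hat z)$, where $L$ is a large constant. At a fast point, (1) and (3) give

$$\langle\nabla V,u\rangle\ge\kappa\|e\|^2-C\|e\|\big(\|e(\pi)\|+\|u\|^2\big)\ge\tfrac\kappa2\|e\|^2 .$$

By (9), $\|e\|\lesssim\|\nabla V\|$, and therefore $\|e\|\lesssim-\frac{d}{dt}\sqrt V$. Also $\|\dot x\|\le C\|e\|$. If the solution is fast throughout $(t_0,t_1)$, it follows that

$$\int_{t_0}^{t_1}\big(\|e\|+\|\dot x\|\big)\,dt\lesssim\|e(t_0)\|. \tag{10}$$

*Step 3 (The perturbation flips the switch).* Let $t_*\ge0$ be the first time at which the solution is not fast. It is finite by (10), since $\mu\ge b^4$. Up to $t_*$ we have $\|x-x^*\|\lesssim\delta$. Hence $\|e(t_*)\|\le L\mu(\hat z(t_*))\lesssim\delta^3$.

Let $\psi$ be the orthogonal projection of $\nabla\hat z(x^*)$ onto $T_{x^*}$. Then $\|\psi\|\le C$. Since $\langle\psi,\partial_zX\rangle=1$ and $\|\partial_zX\|_\infty\le C$, we also have $\|\psi\|_\infty\ge c/n$.

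As $\psi$ is tangent, Lemma 2 gives $\|M(x^*)\psi\|\le Cb^2$. Thus, up to $t_*$,

$$|\langle\psi,\dot x\rangle|=|\langle M(x)\psi,g\rangle|\lesssim\delta\|e\|.$$

By (10), $\langle\psi,x\rangle$ changes by $\lesssim\delta^2$ on $[0,t_*]$. By (1) and Lemma 3(a), $x(t_*)-x^*$ is at distance $\lesssim\delta^2$ from $T_{x^*}$. Expanding $\hat z$ at $x^*$ therefore yields

$$\big|\hat z(t_*)-\langle\psi,x(0)-x^*\rangle\big|\lesssim\delta^2 .$$

The inner product is a sum of independent random variables. One of them has density at most $1/(\delta\|\psi\|_\infty)\lesssim1/\delta$, and hence so does the sum. Since $b\le\delta^2$,

$$\mathbb P\big(|\hat z(t_*)|\le2b\big)\lesssim\delta. \tag{11}$$

From now on suppose $\hat z(t_*)>2b$. The case $\hat z(t_*)<-2b$ is identical, with $z_-$ in place of $z_+$.

*Step 4 (The switch does not return).* We claim that $\hat z>0.9b$ for all $t\ge t_*$. This is clear if $\hat z$ never reaches $z_+$ after $t_*$. Otherwise, let $t_1$ be the first such time, and let $t_0$ be the last time in $[t_*,t_1]$ at which the solution is not fast.

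Set $\Delta=|\hat z(t_0)-z_+|$. By (10) and Lemma 2(a),

$$\Delta\lesssim\|e(t_0)\|\le L\mu(\hat z(t_0))\le C(r^2\Delta+b^4).$$

Hence $\Delta\lesssim b^4$ and $\|e(t_0)\|\lesssim b^4$. Monotonicity of $V$ and (9) give $|F(\hat z)|\lesssim b^4$ at all later times. But $|F(0.9b)|\asymp b^3$, and $b$ is at most exponentially small in $n$. Thus $\hat z$ cannot reach $0.9b$.

*Step 5 (Location of the limit points).* By LaSalle's invariance principle, every limit point $x$ is an equilibrium. It lies in $\mathcal N$ and has $\hat z\ge0.9b$. By Step 2 it is not fast, so $\|e\|\le C\hat z^3$. Then (9) gives $z=(1+o(1))\hat z\ge0.8b$.

Let $v\in T_\pi$ be the derivative of $\pi$ with respect to $z$, and put $h=F(z)/F'(z)$. Then $|h|\le C|z-z_+|\le Cr$. By (1) and (9),

$$M(x)(u+hv)=e-\big(e(\pi)-hM(\pi)v\big)+o(\|e\|).$$

By the choice of $h$, the vector in parentheses vanishes except on the drive bar. By Lemma 2(b), its entry there has size at most

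$$C|A(z_+)-B(y)|+Cz^4|z-z_+|.$$

The last term is at most $Cz^2|F(z)|=o(\|e\|)$. Now take the inner product with $g$ and use $M(x)^{\mathsf T}g=0$. Writing $e_{\rm d}$ for the error of the drive bar, we obtain

$$\|e\|^2\le C\,|e_{\rm d}|\,|A(z_+)-B(y)|. \tag{12}$$

Together with (9), this shows that

$$e_{\rm d}=0\quad\Longrightarrow\quad e=0,\quad x=\pi,\quad z=z_+,\quad B(y)=A(z_+). \tag{13}$$

Suppose that $|y|\le\ell/4$, and in case (G) also that $y\ne0$. Then Lemma 3(c) applies. In case (L), this follows from $\|u\|<r$. In case (G), (9) and (12) give $\|u\|\lesssim B(y)\le Cb^2\sqrt{B(y)}$.

Testing $M(x)^{\mathsf T}g=0$ against the vector from Lemma 3(c) gives $e_{\rm d}=0$. Then (13) contradicts Lemma 2(c),(d).

Every limit point therefore has $|y|>\ell/4$ or, in case (G) only, $y=0$. These values differ by at least $a/2$ from those in (8). By Lemma 3(b) and the Lipschitz bound on $\hat y$, the point $\pi$ is at $\|\cdot\|_\infty$-distance at least $2\varepsilon$ from $\mathcal T$, for a constant $\varepsilon>0$. Since $\|u\|<r$, property 2 follows.

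*Step 6 (Loss of rigidity).* Suppose that a limit point $x$ is infinitesimally rigid. Consider the velocity fields that vanish on the ground and are infinitesimal rigid motions on each other body. They map injectively to the rates of change of the bar lengths. By the count preceding Lemma 1, this map is bijective.

One such field thus changes only the drive bar, so $e_{\rm d}=0$. By (13), $x\in\mathcal T\cap\Sigma$ and $z=z_+$, contradicting (8). This proves property 3. The probability bound follows from (11), for a sufficiently large $K\ge4K_1$. ∎

## V. Optimality of the examples

We first show that the basin cannot be of a smaller order. The proof makes the usual local stability argument quantitative, and then bounds its constants arithmetically.

**Theorem 3.** *Let Assumption 1 hold, and let $x^*\in\mathcal T$ have $n\ge3$ agents. If the agents lie in $\Lambda$, then $\rho(x^*)\ge2^{-Cn}$. If $R_a$ is algebraic, then $\rho(x^*)\ge2^{-2^{Cn}}$ for every $x^*\in\mathcal T$. The constant $C$ depends only on $f$ and $R_a$.*

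*Proof. Step 1 (A local estimate).* Write $\sigma=\sigma(x^*)$. Let $\gamma$ be the minimum of $1$ and the numbers $|x_i^*-x_j^*|-R_a$ over unlinked pairs. Let $u$ be the displacement of $x$ from a nearest point of the orbit of $x^*$, and suppose $\|u\|\le c\min\{\sigma,\gamma\}$.

The links are then unchanged. Since $u$ is orthogonal to the rigid motions, (1) gives $\|e\|\ge\sigma\|u\|/2$. Hence

$$\langle u,\dot x\rangle\le-\kappa\|e\|^2+C\|e\|\|u\|^2\le-\kappa\sigma^2\|u\|^2/8 .$$

The left side bounds the upper right derivative of $\|u\|^2/2$, so $\|u\|$ decays exponentially. Therefore

$$\rho(x^*)\ge c\min\{\sigma,\gamma\}/\sqrt n. \tag{14}$$

*Step 2 (Lattice subsets).* Here $\gamma\ge\sqrt3-R_a$, and $2MM^{\mathsf T}$ is an integer matrix. The product of its $2n-3$ nonzero eigenvalues is a positive integer, and each of them is at most $24$. Thus $2\sigma^2\ge24^{-(2n-4)}$.

*Step 3 (General configurations).* Pin a link by setting $x_1=0$ and $x_2=1$. By infinitesimal rigidity, $x^*$ becomes an isolated solution of the link equations $|x_i-x_j|^2=1$.

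Add variables $v\in\mathbb C^n$ with $v_1=0$, $\operatorname{Im}v_2=0$ and $\|v\|^2=1$. The product of $\{x^*\}$ with this sphere is a compact connected component of the zero set. On it, the quartic $\sum_{\rm links}\langle x_i-x_j,v_i-v_j\rangle^2$ is positive. By Theorem 1, its minimum is at least $2^{-2^{Cn}}$.

A vector orthogonal to the rigid motions can be pinned by adding a rigid motion, and this does not decrease its norm. Hence $\sigma^2\ge2^{-2^{Cn}}$.

To bound $\gamma$, add instead one variable $\xi$ constrained by the minimal polynomial of $R_a$. For each unlinked pair, apply Theorem 1 to $|x_i-x_j|^2-\xi^2$ at the isolated point $(x^*,R_a)$. This gives $\gamma\ge2^{-2^{Cn}}$, and (14) completes the proof. ∎

**Corollary 1.** *Under Assumption 1, the least basin radius over triangular $n$-point subsets of $\Lambda$ is $2^{-\Theta(n)}$. If $R_a$ is algebraic, as is the value $(1+\sqrt3)/2$ used in [1], the least basin radius over all of $\mathcal T$ is $2^{-2^{\Theta(n)}}$.*

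Changing the controller does not remove the small basins, as long as the closed loop is continuous and the whole of $\mathcal T$ is to be stabilized.

**Proposition 1.** *For large $n$, in each of cases (L) and (G) there is $x^\circ\in\mathcal T$, with agents in $\Lambda$ in case (L), having the following property. For every continuous semiflow on $\mathbb C^n$ for which $\mathcal T$ is locally asymptotically stable, some trajectory with $\|x(0)-x^\circ\|_\infty\le\delta_n$ does not approach $\mathcal T$.*

*Proof.* Delete the cranks and auxiliary bodies to the right of the drive, and lengthen the ground to restore $n$ agents. The proof of Lemma 3(a) still applies. Since the zeros of $F$ are simple, the configurations $x^\circ$ and $x^+$ with $z=z^*$ and $z=z_+$ are both triangular. They lie on different orbits, and $\|x^\circ-x^+\|_\infty\le Cb\le\delta_n$.

The set $\mathcal T$ consists of finitely many orbits, because a real algebraic set has finitely many isolated points. Distinct orbits are at positive distance. By stability and continuity, their basins are disjoint open sets, and every trajectory approaching $\mathcal T$ starts in one of them. These sets cannot cover the segment from $x^\circ$ to $x^+$. ∎

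## VI. Conclusions

Under Assumption 1, the robustness guaranteed by infinitesimal rigidity and correct link lengths is exponentially small for lattice subsets. For general triangular configurations it can be doubly exponentially small, and this order is sharp for algebraic $R_a$. The failure occurs for most small random perturbations. All link errors remain $\lesssim\delta$ throughout, so small link errors do not certify proximity to the pattern.

The examples rely on holes and on links that belong to no triangle, and they do not contradict the simulations in [1]. They show that a guarantee which is uniform, or even polynomial, in $n$ requires a further hypothesis on the pattern.

## Appendix

*Proof of Lemma 1.* Draw the ground as a horizontal segment of a square grid, and the cranks as vertical segments standing on it. Draw the copy gates within each variable as rungs between consecutive cranks. Draw every other gate as an arch with two or three legs ending on the tops of its cranks.

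Each variable receives at most four legs, so they can be placed in any order. With the variables ordered as in Section IV-B, the only nesting needed is as follows:

- The dial and seed arches pass over their halving chains.
- In case (L), the switch arch passes over the gate for $S(z)$ and the first $2m$ halving gates. Its middle leg lies between these two groups.
- In case (G), the switch arch lies between the last two legs of the arch for $Q$.

The drawing thus has no crossings, bounded height and width $O(m)$. Cutting it at one edge midpoint for each bar or double bar leaves one component for each body.

Map the two grid directions to $D$ and $D\omega$, for a large even integer $D$. Replace each segment by the unit triangles that touch it, and clear a disk of radius $D/4$ around each cut.

The two half-strips

$$\{j+l\omega:j\le0,\ l\in\{-1,0\}\},\qquad \{j+l\omega:j\ge1,\ l\in\{0,1\}\}$$

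have exactly one link between them, from $0$ to $1$. For a double bar, add their translates by $4\omega$ and join the two strips on each side away from their tips. Place a bounded piece of this pattern, rotated to the required direction, at the center of the disk.

Join its two sides to the respective loose ends by strips of triangles that follow two disjoint paths, winding around the center if necessary. Only finitely many patterns occur. Hence, for an absolute constant $D$, the strips can be kept more than one unit apart.

The result has $O(m)$ agents and the stated size bounds. Lengthening the ground one agent at a time gives exactly $n$. ∎

*Proof of Lemma 3.* We may assume $\pi=X(z,s,y)$.

(a) Put $\eta=\|M_0(\pi)v\|$, and call a quantity *small* if it is $\lesssim\eta$. On each unit triangle, $v$ is within $C\eta$ of an infinitesimal rigid motion. For two triangles sharing a side, these motions differ by at most $C\eta$ in angular velocity and in their value at a common vertex. Summing along chains of $O(n)$ triangles shows that $v$ is a rigid motion on each body, up to a small error. Subtract the motion of the ground, which lies in $T_\pi$.

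The length rates of the two bars in a double bar differ by the relative angular velocity times the distance between their lines. Hence all angular velocities are small, and every body translates up to a small error.

Up to small errors, a crank then moves perpendicularly to its ground bars, at some angular rate $\dot\theta$. An auxiliary body moves with the sum of the velocities of its first two cranks, since its supporting bars have two uniformly independent directions. Thus the rates $\dot\theta$ satisfy the linearized equations of all gates except the switch and the drive, up to small errors.

In case (G), the seed is a fixed simple root, so $\dot p$ is small. Since $\nabla\Phi\ne0$ on the fixed compact curve $\mathcal O$, the pair $(\dot s,\dot y)$ is at a small distance from a tangent vector to $\mathcal O$.

All remaining rates are obtained from $\dot p,\dot z,\dot s,\dot y$ by copying and by applying $H'$, $S'$ and, at most once, the derivative of $Q$. Since $|H'|,|S'|\le1$, errors only add along the chains. Hence $v$ is at a small distance from $T_\pi$.

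(b) For small $c_0$, the configuration $x$ has the same links as $\pi$, all of length one, and each triangle keeps its orientation. Every body is therefore moved rigidly.

Each double bar forms a quadrilateral with equal opposite sides that is close to a nondegenerate parallelogram, so it is a parallelogram. Thus all bodies are rotated by the same angle. Relative to the ground they are translated, and the crank angles differ from those of $\pi$ by $O(c_0)$, uniformly in $n$.

The two independent directions supporting an auxiliary body force its translation to be $t_1+t_2$. Hence all gate equations hold exactly. For small $c_0$, local uniqueness forces the prescribed operations, the same seed root, $(\hat s,\hat y)\in\mathcal O$ for the angles $\hat s,\hat y$ of the dial, and $|\hat z|\le z_0$. Thus $x\in\Sigma$.

(c) Put $d=\|x-\pi\|$. Keep the ground and all bodies to the left of the drive at rest. Give each other body an infinitesimal rigid motion at $x$. This preserves its internal links to first order. The motions of a crank that preserve its double bar form a line, which we parametrize by the turning rate of one of its two ground bars.

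First consider the variables $s,H(s),\dots,H^k(s),y$ and their gates, including the dial. Require all their bars to keep their lengths to first order. Prescribe rate $1$ for the crank of $y$ that feeds the next gate. This is a square linear system of bounded size. At $\pi$, the elimination in (a) shows that it has a bounded inverse, because $|\partial_s\Phi|\ge c$. It therefore remains solvable at $x$.

Next, add the variables of the chain from $y$ to $B(y)$ one at a time. Each addition is again a square system of bounded size. It has a uniformly bounded inverse at $\pi$, and its coefficients change by $O(d)$ at $x$. The outgoing rate therefore equals the incoming rate multiplied by $H'(\theta)+O(d)$ in case (L), or by $S'(\theta)+O(d)$ in case (G).

In case (L), these factors are nonzero because $H'\ge1/4$. In case (G), they are nonzero because, for $0\le j\le m+3$,

$$|S'(S^j(y))|\ge S^{m+3}(y)\ge\sqrt{B(y)/2}.$$

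The last crank thus moves at a nonzero rate. By (4), the length of the drive bar changes at a nonzero rate, while all other links are preserved. ∎
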